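# A Sharp Stability Threshold for Globally Expressive Graph Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian eigenvectors are added to graph neural networks to supply global information, and much recent work tries to make them stable. We determine how much stability this information costs. Let $C$ be the Lipschitz constant of an encoder that maps the Laplacian of an $n$-node graph of bounded degree to node features of constant size. There is a threshold at $C\asymp\sqrt{\log n}$. **Below it**, no encoder escapes the 1-WL barrier in the worst case, whatever its architecture or running time. For example, every regular graph of suitable degree has covers, which inherit all its eigenvectors and cuts, on which the features look locally like features of a Ramanujan graph. **At the threshold**, a polynomial-time encoder built from softly masked eigenvectors matches every delocalized spectral embedding, with no eigengap assumption. The same construction attains the semidefinite programming guarantee for every pairwise labeling task, which under the Unique Games Conjecture is the best possible for any efficient algorithm, stable or not.

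## 1 Introduction

Message passing neural networks are bounded by the 1-dimensional Weisfeiler–Leman test (1-WL) [30], and each layer sees only one more hop. Laplacian eigenvectors are a standard remedy. Low-frequency eigenvectors reveal communities, and high-frequency ones reveal large cuts. Neither kind of structure is visible in a small neighborhood.

Eigenvectors, however, can change abruptly when the graph changes a little. This has led to encoders with provable **stability**, meaning that the change in the features is bounded in terms of the change in the Laplacian [13, 29, 33]. Zhou et al. [33] apply soft spectral masks before an orthogonal-group equivariant network, with the aim of being both stable and globally expressive. They ask what such methods can represent under the stability constraint.

Their stability bound grows polynomially with the number $n$ of nodes. Since every map on the finite set of $n$-node graphs has some Lipschitz constant, the question is a quantitative one:

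> *How small can the stability constant be, if the representation must capture global structure on every graph?*

We show that the answer is $\Theta(\sqrt{\log n})$. Our contributions are as follows.

- We prove a **transfer theorem** (Theorem 3.1). Suppose that 1-WL does not separate $G$ from $H$, and that $H$ has logarithmic girth. On a cover of $G$, every encoder with $C=o(\sqrt{\log n})$ produces only local feature statistics that can also be produced on $H$. The encoder may be randomized, non-equivariant and computationally unbounded.
- We deduce that such encoders **miss global structure** (Corollary 3.3). They cannot find frequencies beyond the Alon–Boppana bound. For large degree, they cannot beat an assignment that ignores the graph on any pairwise labeling task. This remains true for stability up to orthogonal transformations, and for stability in Wasserstein distance.
- We give **matching polynomial-time encoders** with $C=O(\sqrt{\log n})$, for spectral embedding (Theorem 4.3) and for every pairwise labeling task (Theorem 4.4).

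Max-Cut illustrates the jump. Below the threshold there are bipartite $d$-regular graphs on which the encoder cuts only a fraction $1/2+O(1/\sqrt d)$ of the edges. At the threshold it achieves the Goemans–Williamson ratio $0.878$, and it cuts a fraction $1-\varepsilon$ of the edges of a bipartite graph.

## 2 Preliminaries

Fix $d\ge3$. Let $\mathcal G_{n,d}$ be the set of simple graphs on $[n]$ with maximum degree at most $d$. We write $L_G$ for the Laplacian of $G$, and $|G\triangle G'|$ for the number of edges that belong to exactly one of $G,G'$. Counting off-diagonal and diagonal entries gives

$$2|G\triangle G'|\le\|L_G-L_{G'}\|_F^2\le(2d+2)\,|G\triangle G'|.\tag{1}$$

**Definition 2.1 (Stability).** An *encoder* maps a graph $G\in\mathcal G_{n,d}$ and a random seed $\omega$ to a matrix $Z(G,\omega)\in\mathbb R^{n\times p}$ with $\mathbb E\|Z\|_F^2\le n$. The width $p$ is arbitrary. The encoder is **$C$-stable** if for all $G,G'$,

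$$\mathbb E\|Z(G,\omega)-Z(G',\omega)\|_F^2\le C^2\|L_G-L_{G'}\|_F^2 .$$

It is *centered* if its rows $Z_v$ always sum to zero.

The normalization makes a typical node feature have constant size, so a unit eigenvector is multiplied by $\sqrt n$. As in the stability proof of [33], the inequality is required for every alignment of the two node sets. Hölder bounds with exponents below one imply it, because distinct Laplacians are at distance at least one.

We do not assume permutation equivariance. To run an encoder on a graph whose nodes have no numbers, we number them uniformly at random, independently of the seed. A one-sided bound on an expected score then holds for at least one numbering.

Eigenvectors are defined only up to a change of basis, which calls for a weaker notion.

**Definition 2.2 (Weak stability).** A *vector encoder* assigns to each $G\in\mathcal G_{n,d}$ vectors $z_{va}(G)$, for $v\in[n]$ and $a\in[q]$, in a real Hilbert space, with $\sum_{v,a}\|z_{va}\|^2\le n$. It is **weakly $C$-stable** if for any $G,G'$ the two families can be placed in a common Hilbert space by linear isometries so that

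$$\sum_{v,a}\|z_{va}(G)-z_{va}(G')\|^2\le C^2\|L_G-L_{G'}\|_F^2 .$$

There are two main examples.

- A deterministic map satisfies $\min_{Q\in O(p)}\|Z(G)-Z(G')Q\|_F\le C\|L_G-L_{G'}\|_F$. Take $q=1$ and let $z_v$ be the rows of $Z$.
- A randomized map has output laws that are $C$-Lipschitz in the 2-Wasserstein distance. Let $z_{va}$ be the entry $Z_{va}$, viewed as an element of $L^2$. The coupling may depend on the pair $G,G'$.

**Lemma 2.3.** *Let $\Sigma(G)$ be the Gram matrix of a weakly $C$-stable vector encoder. Give each node its $q$ rows of $\Sigma(G)^{1/2}$. The result is a deterministic $\sqrt2C$-stable encoder with the same inner products.*

*Proof.* Let $T$ send the basis vector $e_{va}$ to $z_{va}$, so that $\Sigma=T^*T$. The Araki–Yamagami inequality [2] states that $\|(T^*T)^{1/2}-(T'^*T')^{1/2}\|_F\le\sqrt2\,\|T-T'\|_F$. ∎

A *cover* of $G$ is a graph $\hat G$ with a map onto $G$ whose fibers have equal size and which is bijective on the neighborhood of each node. Every Laplacian eigenvector of $G$ lifts to $\hat G$ with the same eigenvalue. Cuts and colorings lift as well.

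Two connected graphs are **WL-equivalent** if their nodes can be given the same set of types so that, in both graphs, each node of type $i$ has exactly $d_{ij}$ neighbors of type $j$. This says that 1-WL assigns the same set of node colors to both. The graphs may have different sizes. Any two connected $d$-regular graphs are WL-equivalent.

A **pairwise task** is a symmetric matrix $\psi\in[0,1]^{q\times q}$. A *soft labeling* gives each node a probability vector $p_v\in\mathbb R^q$. Its value $\operatorname{val}_G(p)$ is the average of $p_u^T\psi p_v$ over the edges, which is the expected payoff of independently sampled labels. Let $\operatorname{OPT}(G)$ be the largest value. Let $\operatorname{rand}(\psi)$ be the maximum of $p^T\psi p$ over probability vectors, a value that can be obtained without looking at the graph. For Max-Cut, $\psi_{ab}=1_{a\ne b}$ with $q=2$, and $\operatorname{rand}(\psi)=1/2$.

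## 3 Stable representations below the threshold

We first state our main lower bound.

**Theorem 3.1 (Transfer).** *Let $G$ and $H$ be WL-equivalent graphs of maximum degree at most $d$, and let $H$ have girth greater than $8r$, where $r\ge1$ is an integer. There is a common cover $\hat G$, with covering map $\pi:\hat G\to H$, whose number $n$ of nodes satisfies*

$$\log n\le2\log|V(H)|+O_d(r)+O_G(1)$$

*and which has the following property. Let $Z$ be the output on $\hat G$ of any $C$-stable encoder, with $C\ge1$. Then there are random features $\tilde Z$ on $\hat G$ and $g$ on $H$ such that:*

1. *$\mathbb E\|Z-\tilde Z\|_F^2\le120\,d^2C^2n/r$.*
2. *For every ball $A$ of radius $2r$ in $\hat G$, the families $(\tilde Z_v)_{v\in A}$ and $(g_{\pi(v)})_{v\in A}$ have the same law.*
3. *$\mathbb E\|g\|_F^2\le|V(H)|$. If the encoder is centered, the mean $\bar g$ of $g$ over $H$ satisfies $\mathbb E\|\bar g\|^2\le1/r+d^{4r+1}/|V(H)|$.*

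When $\log|V(H)|=O(r)$, the error per node is $O(C^2/\log n)$. Thus an encoder with $C=o(\sqrt{\log n})$ can exploit a structure of $G$ only to the extent that $H$ has it too.

The cover $\hat G$ will be symmetric over $H$. For deterministic features that are invariant under automorphisms, this alone gives the conclusion. Eigenvectors, random features and canonical orderings all break such symmetries. The theorem shows that a stable encoder can break them only locally.

The key lemma uses a family of edge-disjoint cuts. Take two copies of a graph and exchange their parts on one side of a cut. Only the edges of the cut change, yet a node on the other side sees every node beyond the cut replaced. Stability therefore bounds the influence of everything beyond the cut.

**Lemma 3.2 (Locality).** *Let $X$ be a graph with $m$ nodes and maximum degree at most $d$. Suppose its nodes carry vectors in $\{0,1\}^K$, and that adjacent nodes differ in exactly one coordinate. Let $\rho(v,w)$ be the Hamming distance between the vectors of $v$ and $w$, and let $1\le r\le K$.*

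*Run a $C$-stable encoder, with $C\ge1$, on $8K(K+1)m$ disjoint copies of $X$, and let $F$ be its output on the first copy. On an extension of the probability space there are a random variable $\Theta$, variables $(\zeta_w)_{w\in V(X)}$ that are i.i.d. given $\Theta$, and functions $f_v(\Theta,\zeta)$ such that:*

- *(i) $f_v$ depends only on $\Theta$ and on the $\zeta_w$ with $\rho(v,w)\le r$;*
- *(ii) $f_{\gamma v}(\Theta,\zeta\circ\gamma^{-1})=f_v(\Theta,\zeta)$ for every automorphism $\gamma$ of $X$ that preserves $\rho$;*
- *(iii) $\mathbb E\|F-f\|_F^2\le120\,d^2C^2m/r$ and $\mathbb E\|f\|_F^2\le m$;*
- *(iv) if the encoder is centered, the mean $\bar f$ over $X$ satisfies $\mathbb E\|\mathbb E[\bar f\mid\Theta]\|^2\le1/r$.*

The proof is in Appendix A. We now construct a cover on which locality for $\rho$ lets the features descend to $H$.

*Proof of Theorem 3.1.* **Step 1: a symmetric common cover.** We recall Leighton's construction [17]. Let $n_i$ be the number of nodes of type $i$ in $G$, and let $s$ be the least common multiple of the nonzero numbers $n_id_{ij}$. For $d_{ij}>0$, put $b_{ij}=s/(n_id_{ij})=b_{ji}$ and fix a bijection

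$$\alpha_{ij}:\mathbb Z_{d_{ij}}\times[b_{ij}]\to[s/n_i].$$

At each node $u$ of type $i$, in either graph, number the neighbors $v$ of type $j$ by $\nu_u(v)\in\mathbb Z_{d_{ij}}$.

The nodes of $B_0$ are the triples $(u,u',t)$, where $u\in V(G)$ and $u'\in V(H)$ have the same type $i$, and $t\in[s/n_i]$. For edges $uv$ of $G$ and $u'v'$ of $H$, both of type $(i,j)$, and for $y\in[b_{ij}]$, join

$$\big(u,u',\alpha_{ij}(\nu_u(v)-\nu_{u'}(v'),y)\big)\quad\text{to}\quad\big(v,v',\alpha_{ji}(\nu_v(u)-\nu_{v'}(u'),y)\big).$$

Given the first endpoint, either one of $v,v'$ determines the other and determines $y$. So $B_0$ covers both graphs, and its fibers over $H$ have size $s$.

Let $B$ be the graph whose nodes are the orderings of these fibers, with adjacency given by lifting the edges of $H$. It covers $B_0$ through the first entry of the ordering. The group $S_s$ acts freely on $B$ with quotient $H$.

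**Step 2: coloring the edges.** Put $K=2^{22}d^8r$. We claim that there is a coloring $c:E(H)\to[K]$ with the following property:

$$\text{on each path of length in }(4r,8r],\text{ more than }2r\text{ colors occur an odd number of times.}\tag{2}$$

Color the edges independently and uniformly. A path of length $t$ that violates (2) has at most $t/2+r$ distinct colors. Hence more than $r$ of its edges repeat an earlier color. This has probability at most $2^t(t/K)^r\le(2^{11}r/K)^r$.

Each path under consideration shares an edge with at most $(8r)^3d^{8r}\le(2^9d^8)^r$ such paths, itself included. The product of the two bounds is $4^{-r}<1/e$. The Lovász local lemma gives the coloring.

**Step 3: the cover.** Let $X$ have node set $V(B)\times\mathbb F_2^K$. For each edge $uv$ of $B$ that lies over an edge of color $i$, join $(u,x)$ to $(v,x+e_i)$ for all $x$. Then $X$ covers $G$ and $H$, and it satisfies the hypothesis of Lemma 3.2. The group $\Gamma=S_s\times\mathbb F_2^K$ acts freely on $X$, preserves $\rho$, and has quotient $H$.

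Let $\hat G$ be the disjoint union of copies of $X$ specified in the lemma. We have $m=s!\,2^K|V(H)|$ and $n=8K(K+1)m^2$, which gives the size bound.

The output on each copy has the law of $F$. Define $\tilde Z$ on each copy by sampling from the conditional law of $f$ given $F$. Part 1 follows from (iii).

**Step 4: descent to $H$.** A shortest path in $X$ of length at most $8r$ projects to a path in $H$, by the girth assumption. So (2) gives

$$\rho(u,v)\le2r\quad\Longrightarrow\quad\operatorname{dist}_X(u,v)\le4r\ \text{ or }\ \operatorname{dist}_X(u,v)>8r .$$

For a node $w$, let $R_w=\{v:\rho(v,w)\le r\}$. By the last display, being at graph distance at most $4r$ is an equivalence relation on $R_w$. Call its classes *clusters*. A *tag* is a pair $(w,Q)$ in which $Q$ is a cluster of $R_w$. The group $\Gamma$ permutes the tags.

Given $\Theta$, attach an independent copy of $\zeta_w$ to each $\Gamma$-orbit of tags. Define $g_v$ by evaluating $f_v$ with each input $\zeta_w$ replaced by the variable of the tag $(w,Q)$ for which $v\in Q$. This is well defined by (i). By (ii), $g_{\gamma v}=g_v$ for all $\gamma\in\Gamma$. Thus $g$ is a random function on $H$.

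Let $A$ be a ball of radius $2r$. It meets at most one cluster of each $R_w$, so all nodes of $A$ use the same replacement for $\zeta_w$. It remains to check that different $w$ receive independent replacements.

Suppose that $\gamma(w,Q)=(w',Q')$, and that $v\in Q\cap A$ and $v'\in Q'\cap A$. Then

$$\operatorname{dist}(v,\gamma v)\le\operatorname{dist}(v,v')+\operatorname{dist}(v',\gamma v)\le8r.$$

The nodes $v$ and $\gamma v$ lie over the same node of $H$, so the girth assumption forces $\gamma v=v$. The action is free, so $\gamma$ is the identity and $w=w'$. Therefore $g$ and $f$ have the same law on $A$, even given $\Theta$. This proves part 2.

**Step 5: moments.** The first bound in part 3 follows from (iii). Given $\Theta$, the values of $g$ at two nodes of $H$ at distance greater than $4r$ are independent, because no cluster contains lifts of both. Balls of radius $4r$ have at most $d^{4r+1}$ nodes. Hence

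$$\mathbb E\|\bar g-\mathbb E[\bar g\mid\Theta]\|^2\le d^{4r+1}/|V(H)|.$$

Finally $\mathbb E[\bar g\mid\Theta]=\mathbb E[\bar f\mid\Theta]$, and (iv) completes the proof. ∎

We now take $H$ to be a Ramanujan graph. For quadratic scores, weak stability is enough.

**Corollary 3.3 (Alon–Boppana barrier).** *Let $d-1$ be a prime congruent to $1$ modulo $4$, and let $G$ be any connected $d$-regular graph. For infinitely many $n$, there is an $n$-node cover $\hat G$ of $G$ with the following property. For every weakly $C$-stable vector encoder with $C\ge1$, and every symmetric $q\times q$ matrix $\psi$ with $\|\psi\|_2\le1$,*

$$\left|\mathbb E\operatorname*{avg}_{uv\in E(\hat G)}\sum_{a,b}\psi_{ab}\langle z_{ua}-\bar z_a,\ z_{vb}-\bar z_b\rangle\right|\le\frac{2\sqrt{d-1}}d+O_d\!\left(\frac C{\sqrt{\log n}}\right).$$

*Here $\bar z_a$ is the mean of $z_{va}$ over the nodes.*

*Proof.* By [18] there are arbitrarily large connected $d$-regular graphs $H$ of girth at least $\frac23\log_{d-1}|V(H)|$ whose adjacency eigenvalues, other than $d$, have absolute value at most $2\sqrt{d-1}$. Apply Theorem 3.1 with $r=\lfloor\frac1{16}\log_d|V(H)|\rfloor$. For large $H$ we get $\log n=O_d(r)$.

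Subtracting the means preserves weak stability and the normalization. Lemma 2.3 then gives a centered $\sqrt2C$-stable encoder $Z$. The quantity to be bounded is the expected edge average of $\Psi(Z_u,Z_v)$, where $\Psi$ is a symmetric bilinear form of norm at most one.

By part 1 and Cauchy–Schwarz, replacing $Z$ by $\tilde Z$ changes this average by $O_d(C/\sqrt r)$. By part 2, we may then replace $\tilde Z$ by $g$. The eigenvalue bound on $H$ gives

$$\Big|\operatorname*{avg}_{uv\in E(H)}\Psi(g_u,g_v)\Big|\le\|\bar g\|^2+\frac{2\sqrt{d-1}}d\cdot\frac{\|g\|_F^2}{|V(H)|}.$$

Take expectations and use part 3. ∎

For $C=o(\sqrt{\log n})$, the corollary has three consequences.

- **Spectral embeddings.** Take $q=1$ and $\psi=1$. A centered embedding with $\|Z\|_F^2=n$ has
$$\mathbb E\operatorname{tr}(Z^TL_{\hat G}Z)/n\ge d-2\sqrt{d-1}-o(1).\tag{3}$$
This holds however small the eigenvalues inherited from $G$ are.
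- **Pairwise tasks.** On a regular graph, $\operatorname{val}(p)$ is $\bar p^T\psi\bar p$ plus the edge average of $(p_u-\bar p)^T\psi(p_v-\bar p)$. Since $\|\psi\|_2\le q$,
$$\mathbb E\operatorname{val}_{\hat G}(p)\le\operatorname{rand}(\psi)+2q/\sqrt d+o(1).\tag{4}$$
For $G=K_{d,d}$, the optimum on $\hat G$ is the largest entry of $\psi$.
- **Discrete algorithms.** Suppose that changing one edge moves the output law of an algorithm by at most $S$ in earth mover's Hamming distance. Then its one-hot output is weakly $\sqrt S$-stable, by (1) and the triangle inequality. So for every $\varepsilon>0$, a $(1/2+\varepsilon)$-approximation to Max-Cut needs $S=\Omega_\varepsilon(\log n)$, even on bipartite graphs of bounded degree.

The cover $\hat G$ is disconnected, but this is inessential. By stability, a further $O(n/r)$ edge edits, such as edits that join its components, change only the constant in part 1.

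## 4 Crossing the threshold with Laplacian eigenvectors

We next show that $O(\sqrt{\log n})$ suffices to overcome both (3) and (4). We optimize over Gram matrices and regularize by matrix entropy. Write $\Phi(\Sigma)=\operatorname{tr}(\Sigma\log\Sigma)$.

**Proposition 4.1.** *Let $\mathcal S$ be a nonempty compact convex set of positive semidefinite $N\times N$ matrices of trace $n$. For each pair $e$ of nodes, let $c_e$ be a linear function whose values on $\mathcal S$ lie in an interval of length $\ell$. For $\beta>0$, let $\Sigma(G)$ minimize*

$$J_G(\Sigma)=\sum_{e\in E(G)}c_e(\Sigma)+\beta^{-1}\Phi(\Sigma)$$

*over $\mathcal S$. Then $\Sigma(G)$ minimizes $\sum_{e\in E(G)}c_e$ up to an additive error $\beta^{-1}n\log N$, and*

$$\|\Sigma(G)^{1/2}-\Sigma(G')^{1/2}\|_F^2\le\beta\ell\,|G\triangle G'|.$$

*Proof.* On $\mathcal S$, the function $\Phi$ takes values between $n\log(n/N)$ and $n\log n$. This gives the first claim.

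For scalars $x\ge0$ and $y>0$ we have $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$. Let $A,B\in\mathcal S$, with the range of $A$ contained in that of $B$. Apply the scalar inequality to each pair of eigenvalues, weighted by the squared inner product of the two eigenvectors. Summing gives

$$\operatorname{tr}A(\log A-\log B)\ge\|A^{1/2}-B^{1/2}\|_F^2 .$$

Write $\Sigma=\Sigma(G)$ and $\Sigma'=\Sigma(G')$, let $\bar\Sigma$ be their midpoint, and put $\delta=\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F$. Use the last inequality with $B=\bar\Sigma$, once for $A=\Sigma$ and once for $A=\Sigma'$. We get

$$\Phi(\Sigma)+\Phi(\Sigma')-2\Phi(\bar\Sigma)\ge\delta^2/2.$$

Since $J_G(\bar\Sigma)\ge J_G(\Sigma)$, it follows that $J_G(\Sigma')-J_G(\Sigma)\ge\delta^2/(2\beta)$. Likewise $J_{G'}(\Sigma)-J_{G'}(\Sigma')\ge\delta^2/(2\beta)$. When we add these inequalities, the entropy terms and the common edges cancel. Each remaining edge contributes at most $\ell$. ∎

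**Definition 4.2 (Entropic eigenvector encoder).** Let $n\ge2$, $B\ge1$ and $\varepsilon>0$. In Proposition 4.1 take

$$\mathcal S=\{\Sigma\succeq0:\ \Sigma\mathbf 1=0,\ \operatorname{tr}\Sigma=n,\ \Sigma_{vv}\le B\text{ for all }v\},$$

with $c_{uv}(\Sigma)=\Sigma_{uu}+\Sigma_{vv}-2\Sigma_{uv}$ and $\beta=\varepsilon^{-1}\log n$. The **entropic eigenvector encoder** is $Z(G)=\Sigma(G)^{1/2}$.

The minimizer is unique. So relabeling the graph by a permutation $P$ changes $Z$ to $PZP^T$, and the encoder is equivariant up to an orthogonal change of basis.

The Lagrange conditions explain the name. They give

$$Z\ \propto\ \sum_je^{-\beta\lambda_j/2}\,v_jv_j^T,$$

where $(\lambda_j,v_j)$ are the eigenpairs of $L_G+D$ compressed to $\mathbf 1^\perp$, and $D$ is a nonnegative diagonal matrix of multipliers. This is a soft spectral mask in the spirit of [33]. Its width is of order $\varepsilon/\log n$, and the potential $D$ prevents localized eigenvectors from taking over the embedding.

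**Theorem 4.3 (Stable spectral embedding).** *The entropic eigenvector encoder is centered, has $\|Z\|_F^2=n$, and is $\sqrt{2B\varepsilon^{-1}\log n}$-stable. On every graph $G$,*

$$\operatorname{tr}(Z^TL_GZ)\le\operatorname{tr}(Y^TL_GY)+\varepsilon n$$

*for every centered $Y$, of any width, with $\|Y\|_F^2=n$ and $\max_v\|Y_v\|^2\le B$.*

*Proof.* We have $\sum_ec_e(\Sigma)=\operatorname{tr}(L_G\Sigma)$, $0\le c_e\le4B$ on $\mathcal S$, and $YY^T\in\mathcal S$. Apply Proposition 4.1 and (1). ∎

For example, suppose $G$ has a unit eigenvector orthogonal to $\mathbf 1$, with eigenvalue $\lambda$ and entries of absolute value at most $\sqrt{B/n}$. Then $\operatorname{tr}(Z^TLZ)/n\le\lambda+\varepsilon$ on $G$ and on all its covers. For $\lambda+\varepsilon<d-2\sqrt{d-1}$, comparison with (3) shows that the order $\sqrt{\log n}$ is optimal.

To treat all pairwise tasks, we recall the basic semidefinite relaxation. A *frame* for a unit vector $z_0$ is a list of $q$ pairwise orthogonal vectors with sum $z_0$. Let $I$ be a loopless graph with edge weights summing to one. Define $\operatorname{sdp}(I)$ as the largest weighted edge average of

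$$\sum_{a,b}\psi_{ab}\langle z_{ua},z_{vb}\rangle,$$

where each node carries a frame for a common $z_0$, and all inner products $\langle z_{ua},z_{vb}\rangle$ along edges are nonnegative. Put

$$\operatorname{Gap}_\psi(c)=\inf\{\operatorname{OPT}(I):\operatorname{sdp}(I)\ge c\}.$$

For Max-Cut, $\operatorname{Gap}_\psi(c)\ge0.8785\,c$ and $\operatorname{Gap}_\psi(1-\varepsilon)\ge1-O(\sqrt\varepsilon)$ [9].

**Theorem 4.4 (Stable labeling).** *Fix $\psi$, $d$ and $\varepsilon>0$. There is a polynomial-time $O(\sqrt{\log n})$-stable encoder whose output is a soft labeling $p$ and which, on every $G\in\mathcal G_{n,d}$ without isolated nodes, satisfies*

$$\mathbb E\operatorname{val}_G(p)\ge\operatorname{Gap}_\psi(\operatorname{OPT}(G)-\varepsilon)-\varepsilon .$$

The proof is in Appendix B.

Raghavendra [23] proved that, under the Unique Games Conjecture, it is NP-hard to distinguish $\operatorname{OPT}\ge c-\varepsilon$ from $\operatorname{OPT}\le\operatorname{Gap}_\psi(c)+\varepsilon$. Degree reduction [27] preserves this for large constant $d$. Under that conjecture, allowing a stability constant larger than $O(\sqrt{\log n})$ therefore gives efficient encoders no better guarantee that holds for all $d$.

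The convex programs above can be solved to inverse polynomial accuracy in polynomial time. By the midpoint inequality in Proposition 4.1, a feasible point with objective error at most $1/\beta$ has its square root within $\sqrt2$ of the exact one. This changes the stability constant by $O(1)$.

## 5 Related works

**Stable spectral encodings.** Sign and basis invariance were treated by Lim et al. [19]. Stability bounds were proved by Wang et al. [29], Huang et al. [13], Zhou et al. [33] and Kanatsoulis et al. [14]. These are upper bounds for particular architectures. Hordan et al. [11, 12] show that spectral networks and the WL hierarchy are incomplete even on simple spectra. Nerem et al. [20] study uniformly Lipschitz message passing with random features. Theorem 3.1 assumes no architecture.

**Sensitivity of algorithms.** Varma and Yoshida [28] introduced average sensitivity for graph algorithms, and Kumabe and Yoshida [16] studied Lipschitz algorithms. Peng and Yoshida [22] bound the average sensitivity of spectral clustering under an eigengap assumption. The closest lower bounds are those of Fleming and Yoshida [6], who prove polynomial sensitivity for Max-Cut at ratios close to one. Our bound is logarithmic, but it reaches the trivial ratio $1/2$, holds on bipartite graphs, and applies to soft outputs, for which it is tight. Overlap gap arguments [7] obstruct stable algorithms on random instances by a different mechanism.

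**Covers and locality.** Common covers are a classical source of lower bounds for local algorithms [1, 17]. Göös and Suomela [10] use high-girth expanders to prove a logarithmic lower bound for local approximation of bipartite vertex cover. Those arguments assume locality, whereas we derive it from stability. The cuts in $\mathbb F_2$-covers were used by Arzhantseva, Guentner and Špakula [4] and by Ostrovskii [21] to embed graphs of large girth. Step 2 uses only $O_d(r)$ cuts, which yields the logarithmic scale. Lemma 2.3 rests on [2] and, for random outputs, on the second-moment comparison of Gelbrich [8].

**Semidefinite programming.** Deriving stability from strong convexity is a standard idea [5], as is regularizing a semidefinite program by matrix entropy [3]. Zhang [32] proposed learning a diagonal potential to suppress localized eigenvectors. Appendix B makes the rounding scheme of Raghavendra and Steurer [24] Lipschitz. Yau et al. [31] show that polynomial-size graph networks can represent algorithms with the same approximation guarantees.

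## 6 Conclusion

On graphs of bounded degree, stability and global expressivity become compatible at a Lipschitz constant of order $\sqrt{\log n}$. Below this scale, suitable covers hide a graph's global structure from every encoder. At this scale, softly masked eigenvectors with a diagonal potential recover delocalized spectral structure, and the same method achieves the semidefinite guarantee for all pairwise tasks.

The lower bound is a worst-case statement, and smaller constants may suffice on restricted families such as graphs with an eigengap. The upper bound concerns soft labels. We do not know whether hard labels with the same guarantees can be produced with logarithmic sensitivity.

## A Proof of Lemma 3.2

We use the following standard fact, applied coordinatewise to vector-valued functions.

**Lemma A.1 (Efron–Stein decomposition [25, 26]).** *A square-integrable function $h$ of independent variables $(\zeta_w)$ has an orthogonal decomposition $h=\sum_Sh^S$ over sets $S$ of indices, with $\mathbb E[h\mid\zeta|_A]=\sum_{S\subseteq A}h^S$ for every $A$. If $\zeta^U$ is obtained by independently resampling the variables in $U$, then*

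$$\mathbb E\|h(\zeta)-h(\zeta^U)\|^2=2\sum_{S\cap U\ne\emptyset}\mathbb E\|h^S\|^2 .$$

*Proof of Lemma 3.2.* Put $k=8Km$, so that there are $M=(K+1)k$ copies of $X$. Let $\kappa=(2d+2)C^2$. By (1), changing $t$ edges changes the output by at most $\kappa t$ in expected squared norm. Put

$$\Lambda=\kappa|E(X)|\le2d^2C^2m .$$

Let $\sigma:[M]\times V(X)\to[Mm]$ be the random numbering, and let $\xi=\sigma(1,\cdot)$ be the numbering of the first copy. Let $\Theta$ consist of the seed and the numberings of copies $k+1,\dots,M$. It determines the set $P$ of the $km$ remaining numbers. Given $\Theta$, the map $\xi$ is a uniform injection into $P$. Define

$$h(\xi)=\mathbb E[F\mid\Theta,\xi],$$

suppressing $\Theta$ in the notation. Extend $h$ by zero to non-injective maps $V(X)\to P$. The copies are exchangeable, so $\mathbb E\|h(\xi)\|_F^2\le\mathbb E\|F\|_F^2\le m$.

**Copies $2,\dots,k$ have little influence.** Resample their numbering given $(\Theta,\xi)$. This changes at most $2k|E(X)|$ edges. The other $M-k+1$ copies keep their numbers, and by symmetry their outputs change equally in expected squared norm. A conditional variance is half the expected squared difference of two conditionally independent samples. Hence

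$$\mathbb E\|F-h(\xi)\|_F^2\le\frac12\cdot\frac{2k\Lambda}{M-k+1}\le\frac\Lambda K.\tag{5}$$

**Exchanging one side of a cut.** A *side* is the set $U$ of nodes of $X$ at which a given coordinate has a given value. There are $2K$ sides. Their edge boundaries satisfy $\sum_U|\partial U|=2|E(X)|$.

For a side $U$, exchange $\sigma(1,w)$ and $\sigma(2,w)$ for all $w\in U$. The new numbering is uniform and has the same $\Theta$. Let $\xi^U$ be its restriction to the first copy. The two numbered graphs differ in $4|\partial U|$ edges, and the nodes of the first copy outside $U$ keep their numbers. Stability and two applications of (5) give

$$\sum_{v\notin U}\mathbb E\|h_v(\xi)-h_v(\xi^U)\|^2\le3\big(4\kappa|\partial U|+2\Lambda/K\big).\tag{6}$$

The right-hand sides sum to $36\Lambda$ over all sides.

**Passing to independent numbers.** Given $\Theta$, let the $\zeta_w$ be independent and uniform in $P$. Let $\zeta^U$ resample those in $U$. Conditional on all $m+|U|$ draws being distinct, the pair $(\zeta,\zeta^U)$ has the law of $(\xi,\xi^U)$.

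Given any injective $\zeta$, the fresh draws cause a repetition with probability at most $2m^2/(km)=1/(4K)$. Moreover, $h$ vanishes on non-injective maps, and $\zeta,\zeta^U$ play symmetric roles. So repetitions contribute at most $4\cdot\frac1{4K}\cdot m=m/K$ to $\mathbb E\|h(\zeta)-h(\zeta^U)\|_F^2$. Together with (6), this gives

$$\sum_U\sum_{v\notin U}\mathbb E\|h_v(\zeta)-h_v(\zeta^U)\|^2\le36\Lambda+2m.\tag{7}$$

**Truncation.** Apply Lemma A.1 conditionally on $\Theta$. If $w\in S$, then at least $\rho(v,w)$ sides avoid $v$ and meet $S$. Thus (7) implies

$$\sum_v\sum_{S\neq\emptyset}\Big(\max_{w\in S}\rho(v,w)\Big)\,\mathbb E\|h_v^S\|^2\le18\Lambda+m .$$

Let $f_v$ be the conditional expectation of $h_v(\zeta)$ given $\Theta$ and the $\zeta_w$ with $\rho(v,w)\le r$. Then (i) holds, $\mathbb E\|f\|_F^2\le m$, and

$$\mathbb E\|h(\zeta)-f\|_F^2\le(18\Lambda+m)/r.\tag{8}$$

Couple the two models by setting $\xi=\zeta$ when $\zeta$ is injective, and drawing $\xi$ afresh otherwise. Then $\mathbb E\|h(\xi)-h(\zeta)\|_F^2\le m/K$. Combining this with (5) and (8), and using $r\le K$, we obtain

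$$\mathbb E\|F-f\|_F^2\le3(19\Lambda+2m)/r\le120\,d^2C^2m/r .$$

This proves (iii).

**Symmetry and the mean.** Composing the numbering of the first copy with an automorphism of $X$ changes neither the numbered graph nor $\Theta$. So $h$ satisfies the identity in (ii). If the automorphism preserves $\rho$, then $f$ satisfies it too.

Finally, suppose the encoder is centered, and let $y_j$ be its mean output on copy $j$. The $y_j$ are exchangeable, sum to zero, and satisfy $\mathbb E\|y_j\|^2\le1$. Hence $\mathbb E\langle y_1,y_2\rangle\le0$, and

$$\mathbb E\Big\|\frac1k\sum_{j\le k}y_j\Big\|^2\le\frac1k .$$

The first $k$ copies remain exchangeable given $\Theta$. So Jensen's inequality gives $\mathbb E\|\mathbb E[y_1\mid\Theta]\|^2\le1/k\le1/r$. Since $\mathbb E[\bar f\mid\Theta]=\Pr[\zeta\text{ is injective}]\cdot\mathbb E[y_1\mid\Theta]$, part (iv) follows. ∎

## B Proof of Theorem 4.4

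We may assume $\varepsilon<1$. Put $\eta=\varepsilon/8$. Constants in this appendix depend only on $q,d,\varepsilon$.

**A stable vector solution.** Let $\mathcal S$ be the set of Gram matrices of families $(z_{va})$ in which each node carries a frame for a common unit vector $z_0$ and all inner products are nonnegative. Apart from positive semidefiniteness, these conditions are linear. Indeed, having a common unit sum is equivalent to $\sum_{a,b}\Sigma_{ua,vb}=1$ for all $u,v$. The set $\mathcal S$ does not depend on $G$, its members have trace $n$, and it contains every hard labeling.

Apply Proposition 4.1 with

$$c_{uv}(\Sigma)=-\sum_{a,b}\psi_{ab}\Sigma_{ua,vb}\in[-1,0],\qquad\beta=2\eta^{-1}\log(nq).$$

If $G$ has no isolated nodes, then $|E(G)|\ge n/2$. So the rows $z_{va}$ of $\Sigma(G)^{1/2}$ have objective value at least $\operatorname{OPT}(G)-\eta$.

**Projection.** Choose a small constant $\delta>0$, specified below, and then a large constant $k\ge q+1$. We use a random projection as in [15, 24]. Let the seed contain an $nq\times k$ standard Gaussian matrix $W$, and put $Y=\Sigma(G)^{1/2}W/\sqrt k$. Write $y_v\in\mathbb R^{q\times k}$ for the rows of node $v$, and $y_0$ for the image of $z_0$. Then

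$$\mathbb E\|Y(G)-Y(G')\|_F^2\le\beta\,|G\triangle G'|.\tag{9}$$

Call an edge $uv$ *accurate* if the projection preserves, up to $\delta$, all inner products among $z_0$ and the frames of $u$ and $v$. Each projected inner product is unbiased and has variance at most $2/k$. So for large $k$ an edge is inaccurate with probability at most $\eta^2$. By Markov's inequality, with probability at least $1-\eta$, a fraction at least $1-\eta$ of the edges is accurate. Call this event $\mathcal A$.

**A finite list of Lipschitz roundings.** Fix a finite $\delta$-net $\mathcal N$ of the ball of radius $2$ in $\mathbb R^{q\times k}$. For $y\in\mathbb R^{q\times k}$, let $y^\circ$ be its projection onto this ball. Define a probability distribution on $\mathcal N$ by

$$\lambda_x(y)\ \propto\ \max\{0,\ 2\delta-\|y^\circ-x\|_F\}.$$

The normalizing sum is at least $\delta$, so $\lambda$ is Lipschitz. Put $T=\lceil1/\eta\rceil$. Each map $\varphi:\mathcal N\times[T]\to[q]$ defines a soft labeling

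$$p_v^\varphi=\frac1T\sum_{x\in\mathcal N}\sum_{t\in[T]}\lambda_x(y_v)\,e_{\varphi(x,t)} .$$

The number of maps $\varphi$ is a constant. We claim that on $\mathcal A$,

$$\max_\varphi\operatorname{val}_G(p^\varphi)\ge\operatorname{Gap}_\psi(\operatorname{OPT}(G)-4\eta)-2\eta.\tag{10}$$

To prove this, define a loopless weighted graph $I$ on $\mathcal N\times[T]$ by the following edge distribution. Sample an accurate edge $uv$, then $x\sim\lambda(y_u)$ and $x'\sim\lambda(y_v)$, and then distinct $t,t'\in[T]$. Output the edge between $(x,t)$ and $(x',t')$.

Each $x$ that occurs satisfies the equations of a frame for $y_0/\|y_0\|$ up to $O_q(\delta)$. By compactness it is close to an exact frame for that vector, with an error that tends to zero with $\delta$. The error is uniform in $k$, since the vectors involved lie in a space of dimension $q+1$. Fix one such frame for each $x$. Choose $\delta$ so small that the inner products between the frames of $x$ and $x'$ are within $\eta/q^2$ of the original $\langle z_{ua},z_{vb}\rangle$.

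These inner products may be slightly negative. To correct this, label the nodes of $I$ independently and uniformly. The indicators of the labels form frames in $L^2$, with inner products $1/q^2$ between distinct nodes. Take the direct sum of the two frame systems, scaled by $\sqrt{1-\eta}$ and $\sqrt\eta$ respectively. The result is feasible for $\operatorname{sdp}(I)$.

Discarding inaccurate edges, moving to exact frames, and taking the direct sum each lose at most $\eta$. So $\operatorname{sdp}(I)\ge\operatorname{OPT}(G)-4\eta$. An optimal hard labeling $\varphi$ of $I$ satisfies

$$\operatorname{val}_G(p^\varphi)\ge(1-\eta)(1-1/T)\operatorname{OPT}(I),$$

and (10) follows from the definition of $\operatorname{Gap}_\psi$.

**A Lipschitz choice from the list.** Selecting the best $\varphi$ would be discontinuous, and averaging several could destroy their value. We use a soft maximum with shared noise. Put

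$$V_\varphi=\frac1n\sum_{uv\in E(G)}(p_u^\varphi)^T\psi\,p_v^\varphi .$$

Let the seed also contain independent uniform variables $\theta_\varphi\in[0,1]$. The encoder outputs

$$p=\sum_\varphi w_\varphi p^\varphi,\qquad w_\varphi\propto\exp\big(\tau(V_\varphi+\eta\theta_\varphi)\big),\qquad\sum_\varphi w_\varphi=1.$$

Two given noisy scores differ by less than $\gamma$ with probability at most $2\gamma/\eta$. Hence there is a constant $\tau$ such that, with probability at least $1-\eta$, the map $\varphi^*$ with the largest noisy score has weight at least $1-\eta$.

In that case $\operatorname{val}_G(p)\ge(1-\eta)^2\operatorname{val}_G(p^{\varphi^*})$, because $\psi$ is nonnegative. The value of $p^{\varphi^*}$ is within $2\eta$ of the best on the list, because $|E(G)|\ge n/2$. Combining this with (10), and allowing for the two failure events, gives

$$\mathbb E\operatorname{val}_G(p)\ge\operatorname{Gap}_\psi(\operatorname{OPT}(G)-4\eta)-8\eta .$$

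This is the required guarantee, since $\operatorname{Gap}_\psi$ is nondecreasing.

**Stability.** Take any $G,G'\in\mathcal G_{n,d}$ and a common seed. Each $p_v$ is a Lipschitz function of $y_v$ and $(V_\varphi)_\varphi$. Therefore

$$\|p-p'\|_F^2=O\Big(\|Y-Y'\|_F^2+n\max_\varphi|V_\varphi-V'_\varphi|^2\Big).$$

The degree bound and Cauchy–Schwarz give

$$n|V_\varphi-V'_\varphi|\le|G\triangle G'|+O\big(\sqrt n\,\|Y-Y'\|_F\big).$$

Since $|G\triangle G'|\le dn$, we conclude from (9) that

$$\mathbb E\|p-p'\|_F^2=O(\log n)\cdot|G\triangle G'|.$$

By (1), the encoder is $O(\sqrt{\log n})$-stable. ∎
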